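# Averaging divides the dimension: sharp and minimax rates for the multimarginal Schrödinger barycenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multimarginal Schrödinger barycenter (MSB) of Li and Chen is the law of a weighted average of $m$ points drawn from an entropic optimal coupling. Given $N$ samples from each marginal in dimension $d\ge3$, its known $W_1$ estimation rate is $N^{-1/d}$, the rate of a single empirical measure. We show that the barycenter is often much easier to estimate than its inputs. The rate of the empirical MSB is governed by an effective dimension built from the partial sums of the marginals. For square-integrable densities, the rate is exactly $N^{-1/2}+N^{-m/d}$. We then determine the minimax rate over every $L^q$ ball of densities, with no logarithmic gap. For $q\ge2$ it is $N^{-1/2}$ in every dimension, even with two marginals and no smoothness. The empirical MSB is rate optimal if and only if $d\le2m$ or $q\le d/(d-1)$. A corrected estimator is always rate optimal, and it admits a distributional limit and a consistent bootstrap in $W_1$ throughout the parametric regime.

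## 1. Introduction

Multimarginal optimal transport gives a way to average probability measures: couple them optimally, then average the coupled points. For the quadratic cost this produces the Wasserstein barycenter [1].

Let $m\ge2$, let $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$ be probability measures on $\mathcal X=[-1,1]^d$, and let $c:\mathcal X^m\to\mathbb R$ be bounded and Borel. For $\varepsilon>0$, the Schrödinger coupling $\pi$ is the unique solution of
$$
\min_{\pi\in\Pi(\nu_1,\dots,\nu_m)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\nu_1\otimes\dots\otimes\nu_m).
$$
Given weights $\alpha_j>0$ summing to one, set
$$
\mathsf B(\boldsymbol\nu)=T_\sharp\pi,\qquad T(x)=\sum_{j=1}^m\alpha_jx_j .
$$
For $c(x)=\sum_{i<j}|\alpha_ix_i-\alpha_jx_j|^2$, this is the *multimarginal Schrödinger barycenter* introduced by Li and Chen [16]. We keep the name for general costs.

We observe $m$ independent samples, the $j$-th consisting of $N\ge3$ i.i.d. points from $\nu_j$, with empirical measure $\hat\nu_j$. The target is $\mu=\mathsf B(\boldsymbol\nu)$, and the empirical MSB is $\hat\mu=\mathsf B(\hat\nu_1,\dots,\hat\nu_m)$. Theorem 5.5 of [16] gives $\mathbb EW_1(\hat\mu,\mu)\lesssim N^{-1/d}$ for $d\ge3$. Its sharpness is shown there with the weights $(1,0)$, for which no averaging takes place.

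With positive weights, however, $\hat\mu$ typically has $N^m$ atoms in a space of dimension only $d$. By contrast, an unregularized empirical barycenter can be chosen with fewer than $mN$ atoms [2]. The $N^m$ atoms are strongly dependent, since they come from $mN$ observations. This paper answers the following question. *Does averaging make the Schrödinger barycenter easier to estimate than the measures being averaged, and what is the best possible rate?*

### 1.1. Contributions

- For any bounded cost, we find the rate of the empirical MSB in terms of an effective dimension $d_*$, which equals $d/m$ for $L^2$ densities (Theorem 4.1). For densities bounded above and below on convex bodies, we also obtain the sharp $W_2$ rate (Theorem 4.2).
- We determine the worst-case risk of the empirical MSB over $L^q$ balls of densities (Theorem 4.3). For smooth costs, we determine the minimax risk (Theorem 4.5). One estimator attains it without knowing $q$ or the radius of the ball.
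- We prove a weak limit for the $W_1$ error and the validity of a bootstrap (Theorems 4.7 and 4.8). For $L^2$ densities, these give Wasserstein confidence balls with radius of order $N^{-1/2}$ in every dimension.

Table 1 summarizes the rates, with
$$
\kappa=\frac1d+(m-1)\Big(1-\frac1q\Big).
$$

**Table 1.** The last two columns are exact orders. Logarithms in critical dimensions are omitted from the bounds of [16].

| Marginals | Loss | Bound in [16] | Empirical MSB | Minimax |
|---|---|---|---|---|
| $L^2$ densities | $W_1$ | $N^{-1/2}+N^{-1/d}$ | $N^{-1/2}+N^{-m/d}$ | $N^{-1/2}$ |
| $L^q$ ball, worst case | $W_1$ | $N^{-1/2}+N^{-1/d}$ | $N^{-1/2}+N^{-\kappa}+N^{-m/d}$ | $N^{-1/2}+N^{-\kappa}$ |
| Densities $\asymp1$ on convex bodies | $W_2^2$ | $N^{-1/2}+N^{-2/d}$ | $N^{-1}+N^{-2m/d}$ | not determined |

### 1.2. Related work

The closest work is [16], whose rates improve those implied by the stability bounds of [4]. Its limit theorems for the MSB concern one test function at a time. Our control of the Schrödinger density is the strong concavity argument of Rigollet and Stromme [21], extended to several marginals in [16]. For two marginals, limit theorems for a fixed bounded test function appear in [14], and the projection form of the variance goes back to [15].

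Other barycenters escape the curse of dimensionality through smoothness. Doubly regularized barycenters have smooth densities for all inputs and can be estimated at a dimension-free rate [8]. For exact barycenters, Li, Zhu and Chen [17] obtain the $W_2^2$ rate $N^{-(2+2s)/(d+2s)}$, $d\ge3$, for $s$-smooth marginals and regular transport maps. We assume no smoothness of the marginals.

That sums of independent variables are statistically easier than their summands is known from density estimation under smoothness or bias conditions [10, 12, 22]. Our formula for $d_*$ is a multiscale analogue of the resolvability conditions for multiple-access channels [11, 23]. We also use dyadic transport bounds [24], the comparison of $W_2$ with a negative Sobolev norm [20], and a weighted distance between characteristic functions of the kind used by Neumann and Reiß [18].

### 1.3. Notations

Write $[m]=\{1,\dots,m\}$, $\nu=\bigotimes_j\nu_j$, $\nu_A=\bigotimes_{j\in A}\nu_j$ and $\nu_{-j}=\nu_{[m]\setminus\{j\}}$, and likewise for other tuples. The expression $\nu_{-j}(g)$ is a function of $x_j$. A function $\oplus u_j(x)=\sum_ju_j(x_j)$ is called *additive*. The cost is *smooth* if it extends to a $C^\infty$ function on $\mathbb R^{md}$.

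Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathcal X$ that vanish at $0$. Put $\|\lambda\|_{\mathcal L}=\sup_{\phi\in\mathcal L}|\lambda(\phi)|$, so that $W_1(\mu,\mu')=\|\mu-\mu'\|_{\mathcal L}$. We write $\|\lambda\|_{TV}$ for the total mass of $|\lambda|$, and $\mathcal F\lambda(\xi)=\int e^{i\xi\cdot x}d\lambda(x)$.

The class $\mathcal P_q(M)$ consists of probability measures whose density has $L^q$ norm at most $M$. Both density and norm are relative to the uniform probability on $\mathcal X$.

The parameters $d,m,\alpha,\varepsilon,c$ are fixed. Implicit constants may depend on them and on the constants in the hypotheses, but not on $N$ or on the scale $k$ introduced below. Lower bounds for a fixed tuple may depend on that tuple.

### 1.4. Organization

Section 2 collects preliminaries, and Section 3 decomposes the error scale by scale. Section 4 states the main results. Section 5 computes the effective dimension in examples. The proofs are in the Appendix.

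## 2. Background and mathematical preliminaries

### 2.1. The Schrödinger system

The optimal coupling has the form $\pi=\rho\,\nu$, where $\rho=\exp\{(\oplus f_j-c)/\varepsilon\}$ with bounded potentials $f_j$ [7]. Modifying the potentials on null sets, we may assume that
$$
\nu_{-j}(\rho)(x_j)=1\qquad\text{for all }x_j\in\mathcal X,\ j\in[m].\tag{1}
$$
By (1), each $f_j$ has oscillation at most $2\|c\|_\infty$. Since $\nu(\rho)=1$, it follows that
$$
\Lambda^{-1}\le\rho\le\Lambda\ \text{ on }\mathcal X^m,\qquad\Lambda=e^{(2m+2)\|c\|_\infty/\varepsilon}.\tag{2}
$$
The empirical coupling is written $\hat\pi=\hat\rho\,\hat\nu$. We use the following form of an estimate from [16, 21].

**Lemma 2.1 (Stability of the density).** *If $\rho$ and $\rho'$ correspond to $\boldsymbol\nu$ and $\boldsymbol\nu'$, then*
$$
\|\rho'-\rho\|_{L^2(\nu')}^2\le\Lambda^4\sum_{j}\|\nu'_{-j}(\rho)-1\|^2_{L^2(\nu'_j)}.
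$$

### 2.2. Dyadic bounds

Let $\mathcal Q_k$, $k\ge0$, be the nested partitions of $\mathcal X$ into $2^{kd}$ cubes of side $2^{1-k}$. Put $|\lambda|_k=\sum_{Q\in\mathcal Q_k}|\lambda(Q)|$, which is nondecreasing in $k$. For $p\ge1$,
$$
W_p^p(\mu,\mu')\lesssim\sum_{k\ge1}2^{-kp}|\mu-\mu'|_k,\qquad
\|\lambda\|_{\mathcal L}\lesssim\sum_{k\ge1}2^{-k}|\lambda|_k.\tag{3}
$$
The first bound follows from [24, Proposition 1]. The second holds for every finite signed measure, by telescoping the averages of a test function over the cubes.

Splitting the series at $2^{ka}=n$ shows that, for $n\ge2$ and $a,b\ge0$,
$$
\sum_{k\ge1}2^{-kp}\min\{1,2^{ka}/n\}^b\lesssim
\begin{cases}n^{-b},&ab<p,\\ n^{-b}\log n,&ab=p,\\ n^{-p/a},&ab>p.\end{cases}\tag{4}
$$

## 3. Multiscale geometry

Let $X_j\sim\nu_j$ be independent. For $A\subset[m]$, let $\sigma_A$ be the law of the partial sum $Z_A=\sum_{j\in A}\alpha_jX_j$, and write $\sigma=\sigma_{[m]}$. By (2), $\Lambda^{-1}\sigma\le\mu\le\Lambda\sigma$.

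Expanding the product measure $\hat\nu$ gives the Hoeffding decomposition
$$
\hat\mu-\mu=R+\sum_{\emptyset\ne S\subset[m]}\lambda_S,\tag{5}
$$
where
$$
R=T_\sharp\big((\hat\rho-\rho)\hat\nu\big),\qquad
\lambda_S=T_\sharp\Big(\rho\,\Big[\bigotimes_{j\in S}(\hat\nu_j-\nu_j)\otimes\nu_{S^c}\Big]\Big).
$$
The term $\lambda_S$ gains a factor from each sample in $S$, and it is smoothed by the marginals outside $S$.

**Proposition 3.1 (Fluctuations at one scale).** *We have $\mathbb E\|R\|_{TV}^2\le\mathbb E\|\hat\rho-\rho\|^2_{L^2(\hat\nu)}\lesssim N^{-1}$. For $1\le r\le2$ and every Borel set $Q$,*
$$
\mathbb E|\lambda_S(Q)|^r\lesssim N^{-|S|(r-1)}\,\mathbb E\big[\sigma_{S^c}(Q-Z_S)^r\big].\tag{6}
$$

Let $n_k(A)$ be the number of cubes in $\mathcal Q_k$ that meet $\operatorname{supp}\sigma_A$. Let $\Delta_k(A)=\mathbb P(|Z_A-Z_A'|_\infty\le2^{1-k})$, where $Z_A'$ is an independent copy of $Z_A$. Then $\sum_{Q\in\mathcal Q_k}\sigma_A(Q-z)^2\le\Delta_k(A)$ for every $z$. The right side of (6) vanishes when $\sigma(Q)=0$, so Cauchy–Schwarz gives
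$$
\mathbb E|\lambda_S|_k\lesssim\big(N^{-|S|}\,n_k([m])\,\Delta_k(S^c)\big)^{1/2}.\tag{7}
$$

**Definition 3.2 (Effective dimension).** The tuple $\boldsymbol\nu$ has *dimension profile* $(D_A)_{A\subset[m]}$, with $D_\emptyset=0$, if $n_k(A)\lesssim2^{kD_A}$ and $\Delta_k(A)\lesssim2^{-kD_A}$ for all $A$ and $k$. Its *effective dimension* is
$$
d_*=\max_{\emptyset\ne S\subset[m]}\frac{D_{[m]}-D_{S^c}}{|S|}.
$$

The numerator counts the dimensions that the samples in $S$ must fill, and they have $N^{|S|}$ combinations with which to fill them. If all marginals have $L^2$ densities, so does every $\sigma_A$ with $A\neq\emptyset$. Then $D_A=d$ for these $A$, and $d_*=d/m$.

## 4. Main results

### 4.1. Sample complexity of the empirical barycenter

**Theorem 4.1 (Rate in terms of the effective dimension).** *Let $c$ be bounded, and let $\boldsymbol\nu$ have a dimension profile with $d_*>0$.*

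*(i) For every $p\ge1$,*
$$
\mathbb EW_p^p(\hat\mu,\mu)\lesssim\ell_NN^{-1/2}+N^{-p/d_*}.
$$
*Here $\ell_N=\log N$ if $D_{[m]}-D_{[m]\setminus\{j\}}=2p$ for some $j$, and $\ell_N=1$ otherwise.*

*(ii) Almost surely $W_1(\hat\mu,\mu)\gtrsim N^{-1/d_*}$. Moreover, $\mathbb EW_1(\hat\mu,\mu)\gtrsim N^{-1/2}$.*

*In particular, for every tuple of $L^2$ densities,*
$$
\mathbb EW_1(\hat\mu,\mu)\asymp N^{-1/2}+N^{-m/d}.
$$

The coupling does not share this gain, since $W_1(\hat\pi,\pi)\ge W_1(\hat\nu_1,\nu_1)$. Under a two-sided density bound, the barycenter has the same rate in $W_2$.

**Theorem 4.2 (Sharp $W_2$ rate).** *Let $c$ be bounded. Suppose that each $\nu_j$ is supported on a convex body, on which it has a density bounded above and away from zero. Then*
$$
\mathbb EW_2^2(\hat\mu,\mu)\asymp N^{-1}+N^{-2m/d}.
$$

Densities outside $L^2$ need not have a dimension profile. For them we determine the worst case. Below, $M_0$ is a constant depending only on $d$ and $\alpha$.

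**Theorem 4.3 (Empirical MSB over $L^q$ balls).** *Let $c$ be bounded, $1<q\le\infty$ and $M\ge M_0$. Then*
$$
\sup_{\boldsymbol\nu\in\mathcal P_q(M)^m}\mathbb EW_1(\hat\mu,\mu)\asymp N^{-\min\{1/2,\ \kappa,\ m/d\}}.
$$

### 4.2. Minimax estimation

We now show that the term $N^{-m/d}$ can be removed. Estimating the marginals in $W_1$ cannot achieve this, because their minimax rate over bounded densities is $N^{-1/d}$ for $d\ge3$ [19]. We use a much weaker norm,
$$
\|\lambda\|_F=\sup_{\xi\in\mathbb R^d}\frac{|\mathcal F\lambda(\xi)|}{w(\xi)},\qquad w(\xi)=\sqrt{\log(e+|\xi|)}.
$$
Put $\theta=1-1/q$ and $\gamma=\min\{(m-1)\theta,1/2\}$.

**Proposition 4.4 (Fourier stability).** *Let $c$ be smooth, $q>1$, and $\boldsymbol\nu,\boldsymbol\nu'\in\mathcal P_q(M)^m$. Set $\eta=\max_j\|\nu_j'-\nu_j\|_F$. Then for all $k\ge1$,*
$$
|\mathsf B(\boldsymbol\nu')-\mathsf B(\boldsymbol\nu)|_k\le CM^{m-1}(\eta\sqrt k)^{2\gamma},
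$$
*with $C$ independent of $M$. In particular, $\mathsf B$ is Lipschitz from $\|\cdot\|_F$ to $W_1$ on $\mathcal P_2(M)^m$.*

The corrected estimator $\check\mu$ is built in two steps.

1. **Pilot.** Let $\mathcal U_j$ be the set of probability measures on $\mathcal X$ within $\|\cdot\|_F$-distance $N^{-1/2}\log N$ of $\hat\nu_j$. Let $\hat q_j$ be the largest $q'\in[1+1/N,2]$ for which $\mathcal U_j\cap\mathcal P_{q'}(\log N)$ is nonempty. Let $\tilde\nu_j$ be the element of that intersection with least $L^{\hat q_j}$ norm, or the uniform law if there is no such $q'$. Set $\tilde\mu=\mathsf B(\tilde\nu_1,\dots,\tilde\nu_m)$.

2. **Reweighting.** With $J=\lceil(\log_2N)/(d-\tfrac12)\rceil$, set
$$
\check\mu=\sum_{Q\in\mathcal Q_J}\hat\mu(Q)\,\tilde\mu(\,\cdot\mid Q).\tag{8}
$$
If $\tilde\mu(Q)=0$, the conditional law is taken to be uniform on $Q$.

The sets in the first step are convex, weakly compact and decreasing in $q'$, and $\mathcal P_q(M)=\bigcap_{q'<q}\mathcal P_{q'}(M)$. Hence $\hat q_j$ is attained, and $\tilde\nu_j$ is unique by strict convexity. The estimator follows $\hat\mu$ at coarse scales and the pilot at fine scales.

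**Theorem 4.5 (Minimax rate).** *Let $c$ be smooth, $1<q\le\infty$ and $M\ge M_0$. Then, with the infimum taken over all estimators,*
$$
\inf_{\mu_N}\ \sup_{\boldsymbol\nu\in\mathcal P_q(M)^m}\mathbb EW_1(\mu_N,\mu)\ \asymp\
\sup_{\boldsymbol\nu\in\mathcal P_q(M)^m}\mathbb EW_1(\check\mu,\mu)\ \asymp\ N^{-\min\{1/2,\ \kappa\}}.
$$

**Remark 4.6 (Comparison with existing bounds).** By Theorems 4.3 and 4.5, the empirical MSB is rate optimal exactly when $d\le2m$ or $q\le d/(d-1)$. For two bounded densities in dimension $100$, the bound of [16] is $N^{-1/100}$, the true rate of $\hat\mu$ is $N^{-1/50}$, and $\check\mu$ achieves $N^{-1/2}$. As $q\downarrow1$ we have $\kappa\to1/d$, in agreement with the sharpness of [16] over unrestricted marginals.

As in [16], our constants grow exponentially in $1/\varepsilon$. We make no claim about the cost of computing the pilot.

### 4.3. Weak limits and bootstrap inference

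For Lipschitz $\phi$, let $\oplus_j\Psi_j\phi$ be the orthogonal projection of $\phi\circ T$ onto the additive functions in $L^2(\pi)$. Let $\mathbb G$ be the centered Gaussian process on $\mathcal L$ with covariance
$$
\mathbb E\,\mathbb G(\phi)\mathbb G(\psi)=\sum_j\operatorname{Cov}_{\nu_j}(\Psi_j\phi,\Psi_j\psi).
$$
We equip $\mathcal L$ with the uniform metric, under which it is compact.

**Theorem 4.7 (Weak limit in $W_1$).** *Let $c$ be smooth, and let the marginals have $L^q$ densities with $q>1$ and $\kappa\ge1/2$. Then $\sqrt N(\check\mu-\mu)$ converges weakly to $\mathbb G$ in $C(\mathcal L)$. In particular,*
$$
\sqrt N\,W_1(\check\mu,\mu)\xrightarrow{w}\|\mathbb G\|_{\mathcal L}.
$$
*For the same marginals and any bounded cost, these conclusions hold for $\hat\mu$ if and only if $d<2m$.*

Resample each of the $m$ samples independently with replacement, and let $\hat\mu^B$ be the resulting empirical MSB. Define $\check\mu^B$ by (8) with $\hat\mu^B$ in place of $\hat\mu$, keeping the original pilot. Let $\mathbb P^B$ denote probability given the data.

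**Theorem 4.8 (Bootstrap validity).** *Under the assumptions of Theorem 4.7,*
$$
\sup_{t\in\mathbb R}\Big|\mathbb P^B\big(\sqrt NW_1(\check\mu^B,\check\mu)\le t\big)-\mathbb P\big(\sqrt NW_1(\check\mu,\mu)\le t\big)\Big|\xrightarrow{\mathbb P}0 .
$$
*If $d<2m$, the same holds for $(\hat\mu^B,\hat\mu)$ with any bounded cost.*

## 5. Effective dimension of singular marginals

**Affine subspaces.** Suppose $\nu_j$ has an $L^2$ density on an affine subspace with direction $V_j$. A surjective linear map sends compactly supported $L^2$ densities to $L^2$ densities, so $D_A=\dim\sum_{j\in A}V_j$.

For $n$-dimensional subspaces in general position, $D_A=\min\{n|A|,d\}$ and $d_*=\min\{n,d/m\}$. Intermediate subsets can also determine the rate. If $m=3$, $V_1=V_2$ is a hyperplane of $\mathbb R^7$ and $V_3$ is a transversal line, then $d_*=3$, attained only at $S=\{1,2\}$.

**Spheres.** Suppose $d\ge3$ and each $\nu_j$ has a bounded density on a sphere. The Fourier transform of surface measure is $O(|\xi|^{-(d-1)/2})$, so the convolution of two surface measures is in $L^2$. Hence $D_{\{j\}}=d-1$ and $D_A=d$ for $|A|\ge2$. Again $d_*=d/m$.

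**Dependence on the weights.** Let $\nu_1=\nu_2$ be the law of $\sum_{i\ge1}4^{-i}\xi_i$, with $\xi_i$ independent and uniform on $\{0,1\}^d$, and let $d\ge5$. Each marginal has dimension $d/2$.

For $\alpha=(1/3,2/3)$, the measure $\sigma$ is uniform on a cube. Thus $d_*=d/2$, and the $W_1$ rate is $N^{-2/d}$. For $\alpha=(1/2,1/2)$, digits collide and $n_k([2])\lesssim2^{kd\log_43}$. The proof of Theorem 4.1(i) uses only $n_k([m])$ and $\Delta_k(A)$ for $A\ne[m]$. It therefore gives the strictly faster bound $N^{-1/2}+N^{-2/(d\log_43)}$.

# Appendix

Appendix A proves the preliminary estimates, and Appendix B proves Theorems 4.1 and 4.2. Appendices C and D give the upper bounds in Theorems 4.3 and 4.5, and Appendix E gives the lower bounds. Appendix F treats weak limits and the bootstrap. Throughout, $s=|S|$.

## A. Preliminary estimates

**Proof of Lemma 2.1.** The function $u=\log(\rho'/\rho)$ is additive. Write $u=\oplus u_j$ with $\nu_j'(u_j)=0$ for $j<m$, so that $\|u\|^2_{L^2(\nu')}=\sum_j\|u_j\|^2_{L^2(\nu_j')}$. By (2), $|u|\le\Lambda|\rho'-\rho|$ and $(\rho'-\rho)^2\le\Lambda(\rho'-\rho)u$.

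Let $G^2$ denote the sum in the lemma. Since $\rho'\nu'$ and $\nu'$ have the same marginals,
$$
\Lambda^{-1}\|\rho'-\rho\|^2_{L^2(\nu')}\le\nu'\big((1-\rho)u\big)=\sum_j\nu_j'\big(u_j\,(1-\nu'_{-j}(\rho))\big)\le G\|u\|_{L^2(\nu')}\le\Lambda G\|\rho'-\rho\|_{L^2(\nu')}.\qquad\square
$$

**Proof of Proposition 3.1.** Independent centered variables satisfy $\mathbb E|\sum Y_i|^r\le2\sum\mathbb E|Y_i|^r$ for $1\le r\le2$ [3]. Hence, for bounded $h$,
$$
\mathbb E|(\hat\nu_j-\nu_j)(h)|^r\lesssim N^{1-r}\nu_j(|h|^r).\tag{9}
$$
Apply (9) to one sample at a time, conditionally on the others, and use Fubini's theorem. For bounded $g$ this gives
$$
\mathbb E\Big|\Big[\bigotimes_{j\in S}(\hat\nu_j-\nu_j)\otimes\nu_{S^c}\Big](g)\Big|^r\lesssim N^{-s(r-1)}\,\nu_S\big(|\nu_{S^c}(g)|^r\big).\tag{10}
$$
Taking $g=\rho\,\mathbf 1_{T^{-1}Q}$ and using (2) proves (6).

Next, expand $\hat\nu_{-j}-\nu_{-j}$ and apply (10) for each fixed $x_j$. Since $\hat\nu_j$ is independent of $\hat\nu_{-j}$,
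$$
\mathbb E\|(\hat\nu_{-j}-\nu_{-j})(g)\|^2_{L^2(\hat\nu_j)}\lesssim\|g\|_\infty^2/N.\tag{11}
$$
The first assertion follows from (11) with $g=\rho$, equation (1) and Lemma 2.1. $\square$

## B. Rates for a fixed tuple

**Proof of Theorem 4.1.** (i) Let $a_S=\max\{0,D_{[m]}-D_{S^c}\}\le sd_*$. Since $|\hat\mu-\mu|_k\le2$, equations (5) and (7) give
$$
\mathbb E|\hat\mu-\mu|_k\lesssim N^{-1/2}+\sum_S\min\{1,2^{ka_S}/N^s\}^{1/2}.
$$
By (3) and (4), the set $S$ contributes $N^{-s/2}$, $N^{-s/2}\log N$, or $N^{-sp/a_S}\le N^{-p/d_*}$. The logarithmic case occurs when $a_S=2p$, and it exceeds the order $N^{-1/2}$ only if $s=1$.

(ii) Let $S$ attain $d_*$. Almost surely, $\hat\mu$ is supported on $N^s$ translates of $\operatorname{supp}\sigma_{S^c}$. The $2^{-k}$-neighborhood $E$ of their union meets $O(N^s2^{kD_{S^c}})$ cubes of $\mathcal Q_k$. By Cauchy–Schwarz,
$$
\mu(E)\lesssim\big(N^s2^{kD_{S^c}}\Delta_k([m])\big)^{1/2}\lesssim(N2^{-kd_*})^{s/2}.
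$$
Choose $k$ with $2^k\asymp N^{1/d_*}$, large enough that $\mu(E)\le1/2$. Then half the mass must move a distance at least $2^{-k}$, which proves the almost sure bound.

The marginal constraints give
$$
\int z\,d\mathsf B(\boldsymbol\nu)(z)=\sum_j\alpha_j\int x\,d\nu_j(x).\tag{12}
$$
Thus $W_1(\hat\mu,\mu)\ge|Y|$, where $Y=\sum_j\alpha_j\int x\,d(\hat\nu_j-\nu_j)$. Since $d_*>0$, some marginal is not a point mass, so $\mathbb E|Y|^2\asymp N^{-1}$. Also $\mathbb E|Y|^4\lesssim N^{-2}$. Hölder's inequality now gives $\mathbb E|Y|\gtrsim N^{-1/2}$. $\square$

**Proof of Theorem 4.2.** The lower bound follows from Theorem 4.1(ii). For the upper bound, sums run over cubes of positive $\sigma$-measure, which almost surely carry $\hat\mu$.

*Step 1: a chi-square bound.* Put $\chi_k(\lambda)^2=\sum_{Q\in\mathcal Q_k}\lambda(Q)^2/\sigma(Q)$ and $v_k=N^{-1}+2^{kd}N^{-m}$. By (6),
$$
\mathbb E\lambda_S(Q)^2\lesssim N^{-s}\sigma(Q)\sup_z\sigma_{S^c}(Q-z).
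$$
The supremum is $O(2^{-kd})$ when $S\ne[m]$, and at most one otherwise. Hence $\mathbb E\chi_k(\lambda_S)^2\lesssim v_k$. The same argument with $1$ in place of $\rho$ gives $\mathbb E\chi_k(\hat\sigma-\sigma)^2\lesssim v_k$, where $\hat\sigma=T_\sharp\hat\nu$.

Write $R(Q)=a_Q\hat\sigma(Q)$ with $|a_Q|\le\Lambda$. By Jensen's inequality, $\sum_Qa_Q^2\hat\sigma(Q)\le\|\hat\rho-\rho\|^2_{L^2(\hat\nu)}$. Since $x^2/y\le2x+(x-y)^2/y$ for $y>0$,
$$
\chi_k(R)^2\le2\|\hat\rho-\rho\|^2_{L^2(\hat\nu)}+\Lambda^2\chi_k(\hat\sigma-\sigma)^2.
$$
Therefore $\mathbb E\chi_k(\hat\mu-\mu)^2\lesssim v_k$.

*Step 2: a Poincaré inequality on cubes.* By (2), the density of $\mu$ is within constant factors of a convolution of uniform densities on convex bodies. That convolution is log-concave, as is its restriction to any cube. A log-concave probability measure whose support has diameter $\delta$ has Poincaré constant $O(\delta^2)$ [5]. A bounded change of density preserves this up to a constant. If $\mathsf E_k$ denotes conditional expectation on $\mathcal Q_k$ under $\mu$, then
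$$
\|\mathsf E_k\phi-\mathsf E_{k-1}\phi\|_{L^2(\mu)}\le\|\phi-\mathsf E_{k-1}\phi\|_{L^2(\mu)}\lesssim2^{-k}\|\nabla\phi\|_{L^2(\mu)}.
$$

*Step 3: conclusion.* Let $\hat\mu_K=\sum_{Q\in\mathcal Q_K}\hat\mu(Q)\mu(\cdot\mid Q)$, so that $W_2(\hat\mu,\hat\mu_K)\lesssim2^{-K}$. By Cauchy–Schwarz and Step 2,
$$
(\hat\mu_K-\mu)(\phi)=\sum_{k=1}^K(\hat\mu-\mu)(\mathsf E_k\phi-\mathsf E_{k-1}\phi)\lesssim\|\nabla\phi\|_{L^2(\mu)}\sum_{k=1}^K2^{-k}\chi_k(\hat\mu-\mu).
$$
Theorem 1 of [20] states that $W_2(\mu',\mu)\le2\sup\{(\mu'-\mu)(\phi):\|\nabla\phi\|_{L^2(\mu)}\le1\}$. Together with Step 1, it gives
$$
\big(\mathbb EW_2^2(\hat\mu,\mu)\big)^{1/2}\lesssim2^{-K}+N^{-1/2}+N^{-m/2}\sum_{k\le K}2^{k(d/2-1)}.
$$
Take $2^K\asymp N^{m/d}$. The last term is $O(N^{-m/d})$ for $d\ge3$, and $O(N^{-1}\log N)$ for $d\le2$. $\square$

## C. The empirical barycenter over $L^q$ balls

Write $\hat\mu-\mu=\Gamma+H$, where $\Gamma=R+\sum_j\lambda_{\{j\}}$ and $H=\sum_{|S|\ge2}\lambda_S$. The upper bound in Theorem 4.3 follows from parts (b) and (c) of the next lemma.

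**Lemma C.1.** *Uniformly over $\mathcal P_q(M)^m$:*

*(a) $\mathbb E|\Gamma|_k\lesssim N^{-\gamma}$ and $\mathbb E|H|_k\lesssim2^{kd/2}/N$.*

*(b) $\mathbb E\|\Gamma\|_{\mathcal L}\lesssim N^{-\min\{1/2,\kappa\}}$.*

*(c) $\mathbb E\|H\|_{\mathcal L}\lesssim N^{-\min\{1/2,\kappa,m/d\}}$. If $\kappa\ge1/2$ and $d<2m$, then $\mathbb E\|H\|_{\mathcal L}=o(N^{-1/2})$.*

**Proof.** Fix $S$, and let $t=\min\{(m-s)\theta,1/2\}$ and $r=1/(1-t)$. If $S\ne[m]$, Young's inequality bounds the $L^r$ norm of the density of $\sigma_{S^c}$. Hölder's inequality then gives
$$
\Big(\sum_{Q\in\mathcal Q_k}\sigma_{S^c}(Q-z)^2\Big)^{1/2}\le\Big(\sum_{Q\in\mathcal Q_k}\sigma_{S^c}(Q-z)^r\Big)^{1/r}\lesssim2^{-kdt}.
$$
This also holds for $S=[m]$, where $t=0$. Apply (6) with exponent $r$ and with exponent $2$, and use Hölder's inequality over the $2^{kd}$ cubes. We obtain
$$
\mathbb E|\lambda_S|_k\lesssim\min\{N^{-st},\,N^{-s/2}2^{kd(1/2-t)}\}=N^{-st}\min\{1,2^{kd}/N^s\}^{1/2-t}.\tag{13}
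$$
Since $t=\gamma$ when $s=1$, this and Proposition 3.1 prove (a).

(b) The term $R$ contributes $O(N^{-1/2})$. If $\kappa<1/2$, then (3), (4) and (13) give $\mathbb E\|\lambda_{\{j\}}\|_{\mathcal L}\lesssim N^{-\gamma-1/d}=N^{-\kappa}$.

If $\kappa\ge1/2$, then $\gamma\ge1/2-1/d$ and $\gamma>0$. The Sobolev space $H^1$ of the cube therefore embeds in $L^{1/\gamma}$. For Lipschitz $\phi$, put $b_j^\phi=\nu_{-j}\big(\rho\,(\phi\circ T)\big)$. The density of $\sigma_{[m]\setminus\{j\}}$ is bounded in $L^{1/(1-\gamma)}$, so
$$
\sup_x|b_j^\phi(x)|\lesssim\|\phi\|_{L^{1/\gamma}}\lesssim\|\phi\|_{H^1}.\tag{14}
$$
Now $\lambda_{\{j\}}(\phi)=(\hat\nu_j-\nu_j)(b_j^\phi)$. Thus $\lambda_{\{j\}}$ is a centered average of bounded i.i.d. elements of the separable Hilbert space $\mathbb H=(H^1)^*$, and $\mathbb E\|\lambda_{\{j\}}\|^2_{\mathbb H}\lesssim1/N$. Since $\mathcal L$ is bounded in $H^1$, (b) follows.

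(c) Let $e(s)=s\,(1/d+(m-s)\theta)$. For $s\ge2$, (3), (4) and (13) give
$$
\mathbb E\|\lambda_S\|_{\mathcal L}\lesssim N^{-s/2}\log N+N^{-e(s)}.
$$
The function $e$ is concave, with $e(1)=\kappa$ and $e(m)=m/d$. Hence $e(s)\ge\min\{\kappa,m/d\}$. If $e(1)\ge1/2$ and $e(m)>1/2$, then $e(s)>1/2$ for all $2\le s\le m$. $\square$

## D. Fourier stability and the corrected estimator

**Proof of Proposition 4.4.** Put $r=1/(1-\gamma)\in(1,2]$.

*Step 1: a convolution estimate.* Let $\lambda$ be a complex measure with $\|\lambda\|_{TV}\le2$ and $\|\lambda\|_F\le\delta$. We claim that
$$
|\lambda*g|_k\lesssim\|g\|_{L^r}(\delta\sqrt k)^{2\gamma}.\tag{15}
$$
Write $|\lambda*g|_k=\int\phi\,(\lambda*g)\,dz$, where $\phi$ vanishes outside $\mathcal X$ and is a constant of modulus one on each cube of $\mathcal Q_k$. Such a function satisfies $\|\phi(\cdot+y)-\phi\|_{L^2}^2\lesssim2^k|y|$.

Average this over $y\sim\mathcal N(0,a^{-2}I)$ and apply Plancherel's theorem. This gives $\int_{|\xi|>a}|\mathcal F\phi|^2\lesssim2^k/a$. Summing over dyadic shells beyond $|\xi|=2^k$ yields $\int w^2|\mathcal F\phi|^2\lesssim k$. By Plancherel's theorem and Cauchy–Schwarz,
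$$
|\lambda*g|_k\lesssim\delta\sqrt k\,\|g\|_{L^2},
$$
which is (15) for $r=2$.

For $r<2$, normalize $\|g\|_{L^r}=1$ and split $g$ according to whether $|g|\le\tau$. The small part has $L^2$ norm at most $\tau^{1-r/2}$, and the large part has $L^1$ norm at most $\tau^{1-r}$. Therefore
$$
|\lambda*g|_k\lesssim\delta\sqrt k\,\tau^{1-r/2}+\tau^{1-r}.
$$
Taking $\tau=(\delta\sqrt k)^{-2/r}$ proves (15).

*Step 2: separating the variables.* By (1), $f_j(x_j)$ equals a constant minus $\varepsilon\log\int e^{-c(x_j,\cdot)/\varepsilon}d\tau_j$, for some probability measure $\tau_j$ on $\mathcal X^{m-1}$. This formula extends $\rho$ smoothly to $\mathbb R^{md}$. On $[-2,2]^{md}$, every derivative of the extension is bounded uniformly in $\boldsymbol\nu$. After multiplying by a smooth cutoff, Fourier inversion gives
$$
\rho(x)=\int e^{i\zeta\cdot x}\beta(\zeta)\,d\zeta\quad(x\in\mathcal X^m),\qquad\int(1+|\zeta|)|\beta(\zeta)|\,d\zeta\le C.
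$$
Consequently,
$$
|\nu'_{-j}(\rho)-1|=|(\nu'_{-j}-\nu_{-j})(\rho)|\le\eta\int|\beta(\zeta)|\sum_{i\ne j}w(\zeta_i)\,d\zeta\le C\eta.
$$
Lemma 2.1 now gives $\|(\rho'-\rho)\nu'\|_{TV}\le C\eta$. Since $\eta\le2$, this is within the required bound.

*Step 3: telescoping.* It remains to bound $T_\sharp(\rho(\nu'-\nu))$. For fixed $\zeta$, changing one marginal at a time gives
$$
T_\sharp\big(e^{i\zeta\cdot x}(\nu'-\nu)\big)=\sum_j\lambda_{j,\zeta}*g_{j,\zeta}.
$$
Here $\lambda_{j,\zeta}$ is the image of $e^{i\zeta_j\cdot x}(\nu_j'-\nu_j)$ under $x\mapsto\alpha_jx$. The function $g_{j,\zeta}$ is a convolution of $m-1$ modulated and rescaled densities.

Young's inequality gives $\|g_{j,\zeta}\|_{L^r}\le CM^{m-1}$. Since $w(\zeta_j+\alpha_j\xi)\le\sqrt2\,w(\zeta_j)w(\xi)$, we also have $\|\lambda_{j,\zeta}\|_F\le\sqrt2\,\eta\,w(\zeta_j)$. Apply (15) and integrate against $|\beta|$. The Lipschitz statement follows from (3). $\square$

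The upper bound in Theorem 4.5 follows from Lemma C.1(b) and the next lemma, which says that the correction removes $H$.

**Lemma D.1.** *For smooth $c$, uniformly over $\mathcal P_q(M)^m$,*
$$
\mathbb E\|\check\mu-\mu-\Gamma\|_{\mathcal L}=o\big(N^{-\min\{1/2,\kappa\}}\big).
$$

**Proof.** Replacing $q$ by $\min\{q,2\}$ changes neither $\gamma$ nor $\min\{1/2,\kappa\}$. So assume $q\le2$, and let $N$ be large.

*Step 1: the pilot.* For an integer $l\ge1$, the shell $\{l\le w^2<l+1\}$ has an $N^{-1/2}$-net of at most $(Ce^l\sqrt N)^d$ points. The function $\mathcal F(\hat\nu_j-\nu_j)$ is $2\sqrt d$-Lipschitz. Hoeffding's inequality on these nets, at level $\frac12\sqrt{l/N}\log N$, gives
$$
\mathbb P(\nu_j\notin\mathcal U_j)\le\sum_{l\ge1}4(Ce^l\sqrt N)^de^{-l(\log N)^2/16}\le N^{-1}.
$$
If $\nu_j\in\mathcal U_j$, then $\hat q_j\ge q$. In that case both $\nu_j$ and $\tilde\nu_j$ lie in $\mathcal P_q(\log N)$, and $\|\tilde\nu_j-\nu_j\|_F\le2N^{-1/2}\log N$. Proposition 4.4 therefore gives
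$$
\mathbb E|\tilde\mu-\mu|_k\lesssim\sqrt k\,(\log N)^mN^{-\gamma}.
$$

*Step 2: comparing scales.* For $k\le J$, the measures $\check\mu$ and $\hat\mu$ agree on $\mathcal Q_k$. Hence $|\check\mu-\mu-\Gamma|_k=|H|_k$.

For $k>J$, the identity $\|\check\mu-\tilde\mu\|_{TV}=|\hat\mu-\tilde\mu|_J$ and monotonicity in $k$ give
$$
|\check\mu-\mu-\Gamma|_k\le|H|_J+2|\Gamma|_k+2|\tilde\mu-\mu|_k.
$$
By (3) and Lemma C.1(a),
$$
\mathbb E\|\check\mu-\mu-\Gamma\|_{\mathcal L}\lesssim\frac1N\sum_{k\le J}2^{k(d/2-1)}+2^{-J}N^{-\gamma}(\log N)^{m+1}.
$$
The first term is $o(N^{-1/2})$, because $(d/2-1)/(d-1/2)<1/2$. The second is $o(N^{-1/d-\gamma})$, because $1/(d-1/2)>1/d$. Finally, $1/d+\gamma\ge\min\{1/2,\kappa\}$. $\square$

## E. Lower bounds

The arguments in this section apply to any bounded cost.

*Step 1: the rate $N^{-1/2}$.* Let $\nu_2,\dots,\nu_m$ be uniform. Let $\nu_1^\pm$ have density $1\pm x^{(1)}/(4\sqrt N)$ relative to the uniform law, where $x^{(1)}$ is the first coordinate. The two laws of the data have Kullback–Leibler divergence at most $1/3$. By (12), the two barycenters are at $W_1$ distance $\gtrsim N^{-1/2}$. Le Cam's two-point lemma gives the bound.

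*Step 2: a hypercube of marginals.* Let $a=\min_j\alpha_j$, $n=\lceil(4N)^{1/d}\rceil$, $h=a^2/(16n)$ and $I=[0,h]^d$. Choose $4N$ points $y_{i,b}\in[0,a/4]^d$, indexed by $i\in[2N]$ and $b\in\{0,1\}$, at mutual sup-distance at least $4h/a$.

For $\omega\in\{0,1\}^{2N}$, let $\nu_1^\omega$ be uniform on $\bigcup_i(y_{i,\omega_i}+I)$. For $j\ge2$, let
$$
\nu_j=v\,\mathrm{Unif}(I)+(1-v)\,\mathrm{Unif}([\tfrac12,1]^d),\qquad v=h^{d\theta}.
$$
The density of $\nu_1^\omega$ is bounded in terms of $d$ and $a$, and the other densities have $L^q$ norm at most $2^d+4^d$. This determines $M_0$. Let $\mu^\omega$ be the barycenter of this tuple.

*Step 3: separation.* Put $\phi_i(z)=\big(h-\operatorname{dist}_\infty(z,\alpha_1y_{i,1}+I)\big)_+$. These functions have disjoint supports, so every sum $\sum_i\pm\phi_i$ is $1$-Lipschitz. For any probability measure $\mu_N$,
$$
W_1(\mu_N,\mu^\omega)\ge\sum_i|\mu_N(\phi_i)-\mu^\omega(\phi_i)|.
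$$
Consider $x$ in the product of the supports, with $x_1\in y_{i,\omega_i}+I$. If $x_2,\dots,x_m\in I$, then $T(x)\in\alpha_1y_{i,\omega_i}+I$. Otherwise every coordinate of $T(x)$ is at least $a/2$, and all the test functions vanish there.

Hence $\mu^\omega(\phi_i)=0$ when $\omega_i=0$. When $\omega_i=1$, (2) gives $\mu^\omega(\phi_i)\ge\delta:=hv^{m-1}/(2N\Lambda)$.

*Step 4: Assouad's argument.* Changing one coordinate of $\omega$ moves mass $1/(2N)$ in $\nu_1^\omega$. The two data sets can therefore be coupled to coincide with probability at least $1/2$. Under these two hypotheses, the expected errors for $\phi_i$ sum to at least $\delta/2$. Averaging over $\omega$ and summing over $i$ gives
$$
\max_\omega\mathbb E_\omega W_1(\mu_N,\mu^\omega)\ge2N\delta/4\asymp h^{1+d(m-1)\theta}\asymp N^{-\kappa}.
$$

This completes the proof of Theorem 4.5. Theorem 4.1(ii), applied to uniform marginals, supplies the remaining term $N^{-m/d}$ in Theorem 4.3. $\square$

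## F. Weak limits and bootstrap

**Proof of Theorem 4.7.**

*Step 1: the additive projection.* By (2), the additive functions form a closed subspace of $L^2(\pi)$. For bounded $g$, let $\oplus g_j$ be its projection, normalized by $\nu_j(g_j)=0$ for $j<m$. Put $b_j=\nu_{-j}(\rho g)$. The normal equations are
$$
g_j=b_j-\sum_{i\ne j}\nu_{-j}(\rho g_i),
$$
and we use them to define $g_j$ everywhere. Moreover,
$$
\sum_j\|g_j\|^2_{L^2(\nu_j)}\le\Lambda\,\pi\big((\oplus g_j)^2\big)=\Lambda\sum_j\nu_j(g_jb_j).
$$
This bounds the $L^2$ norms of the $g_j$. The normal equations and (2) then give
$$
\max_j\|g_j\|_\infty\lesssim\max_j\|b_j\|_\infty.\tag{16}
$$
Take $g=\phi\circ T$. By (14) and (16), the functional $\Psi_j(x):\phi\mapsto(\Psi_j\phi)(x)$ belongs to $\mathbb H$, with norm bounded uniformly in $x$. Define the $\mathbb H$-valued variable
$$
Y_N=\sum_j\int\Psi_j\,d(\hat\nu_j-\nu_j).
$$

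*Step 2: one test function.* Let $\bar g=g-\oplus g_j$, so that $\nu_{-j}(\rho\bar g)=0$ for every $j$. The marginal constraints give
$$
(\hat\pi-\pi)(g)=\sum_j(\hat\nu_j-\nu_j)(g_j)+\hat\pi(\bar g).
$$
Write $\hat\rho=\rho e^u$. The function $u$ is additive and bounded, and $\mathbb E\|u\|^2_{L^2(\hat\nu)}\lesssim1/N$ by Proposition 3.1. Expand $e^u$ to first order and center the components of $u$ as in Appendix A. This gives
$$
|\hat\pi(\bar g)|\le|\hat\nu(\rho\bar g)|+\|u\|_{L^2(\hat\nu)}\Big(\sum_j\|\hat\nu_{-j}(\rho\bar g)\|^2_{L^2(\hat\nu_j)}\Big)^{1/2}+C\|\bar g\|_\infty\|u\|^2_{L^2(\hat\nu)}.
$$
The Hoeffding decomposition of $\hat\nu(\rho\bar g)$ contains only terms with $s\ge2$. By (10) and (11), all three terms have expectation $O(1/N)$. Hence $(\hat\mu-\mu-Y_N)(\phi)=O_{\mathbb P}(1/N)$ for each $\phi\in\mathcal L$. Also $H(\phi)=O_{\mathbb P}(1/N)$ by (10), so $\sqrt N(\Gamma-Y_N)(\phi)\to0$ in probability.

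*Step 3: tightness.* By the Arzelà–Ascoli theorem, sets of measures bounded in total variation are relatively compact in $C(\mathcal L)$. Thus $\sqrt NR$ is tight there.

The variables $\sqrt N\lambda_{\{j\}}$ and $\sqrt NY_N$ are tight in $\mathbb H$, as one sees by applying (9) with $r=2$ to their coordinates in an orthonormal basis. The space $\mathbb H$ maps continuously into $C(\mathcal L)$, because $\mathcal L$ is bounded in $H^1$ and $L^2$ is dense in $\mathbb H$.

Therefore $\sqrt N(\Gamma-Y_N)$ is tight in $C(\mathcal L)$. By Step 2, it tends to zero there in probability. Lemma D.1 now yields
$$
\|\check\mu-\mu-Y_N\|_{\mathcal L}=o_{\mathbb P}(N^{-1/2}).\tag{17}
$$
If $d<2m$, Lemma C.1(c) gives (17) for $\hat\mu$, and smoothness of $c$ is not used. The central limit theorem in $\mathbb H$ gives $\sqrt NY_N\xrightarrow{w}\mathbb G$, which proves both convergence statements.

*Step 4: the limit law and the case $d\ge2m$.* The limit $\mathbb G$ is a centered Gaussian element of a separable Hilbert space. It has positive variance at a coordinate function $\phi$, for which $\phi\circ T$ is already additive. A continuous seminorm of such a variable that is not almost surely zero has a continuous distribution and charges every interval $[0,\delta)$ [6, 9].

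On the other hand, $\hat\mu$ has at most $N^m$ atoms and $\mu$ is absolutely continuous. For a small fixed $\delta>0$, the balls of radius $2\delta N^{-m/d}$ around the atoms have total $\mu$-measure at most $1/2$. If $d\ge2m$, this forces $\sqrt NW_1(\hat\mu,\mu)\ge\delta$, which rules out convergence to $\|\mathbb G\|_{\mathcal L}$. $\square$

**Proof of Theorem 4.8.** Apart from the construction of the pilot, the proof of (17) uses only three properties of the random measures $\hat\nu_j$: they are independent, they have means $\nu_j$, and they satisfy (9). In particular, the Hilbert space variance bound in Lemma C.1(b) follows from (9) coordinatewise.

The resampled measures $\hat\nu_j^B$ have all three properties under the joint law of the data and the resampling. For (9), apply the inequality conditionally to $\hat\nu_j^B-\hat\nu_j$ and use the triangle inequality. Since the pilot is unchanged, (17) holds with $(\check\mu^B,\hat\nu_j^B)$ in place of $(\check\mu,\hat\nu_j)$. Subtracting the two expansions gives
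$$
\Big\|\check\mu^B-\check\mu-\sum_j\int\Psi_j\,d(\hat\nu_j^B-\hat\nu_j)\Big\|_{\mathcal L}=o_{\mathbb P}(N^{-1/2}).
$$
By Markov's inequality, this remainder is also negligible conditionally on the data, in probability.

The bootstrap of a sample mean is consistent for square-integrable variables in a separable Hilbert space [13]. The $m$ resamples are conditionally independent, so $\sqrt NW_1(\check\mu^B,\check\mu)$ converges conditionally in law to $\|\mathbb G\|_{\mathcal L}$, in probability. The limit distribution is continuous, so the distribution functions converge uniformly.

For $d<2m$, the same proof applies to $(\hat\mu^B,\hat\mu)$, with Lemma C.1(c) in place of Lemma D.1. $\square$
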